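# Travelling waves in ring networks of quadratic integrate-and-fire neurons with strong gap junction coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the neural field equation for a ring of quadratic integrate-and-fire neurons with nonlocal synaptic and gap junction coupling, and ask whether strong gap junctions destroy its travelling waves. Suppose that the gap junction kernel is a Lipschitz mixture of wrapped Gaussians, such as a wrapped Gaussian or exponential. We prove that for every $m$, a wave with $m$ pulses exists at all sufficiently large gap junction strengths $\kappa_{\rm v}$. This holds even if most neurons are excitable and synapses are absent. The speed of the wave is of order $\kappa_{\rm v}$, and no travelling wave has a speed of larger order. For kernels of small range $\sigma$ with at least cubic decay, strong coupling gives waves with speed of order $\kappa_{\rm v}\sigma$, uniformly in $\sigma$. The speed of these waves diverges in the diffusion limit. We do not address stability.

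## I. Introduction

Infinite networks of quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity admit exact firing rate and neural field equations [1,2]. These equations track the mean voltage, so they can also describe gap junctions [2,3]. Their travelling waves have been studied by linear analysis, simulation and numerical continuation [4–7].

Omel'chenko and Laing [6] considered a ring in which the gap junctions have strength $\kappa_{\rm v}$ and a finite range. Varying $\kappa_{\rm v}$ over values of order one, they found travelling, standing and lurching waves, followed by chaos. We ask what remains of the travelling waves as $\kappa_{\rm v}\to\infty$.

Gap junctions equalise voltages, and large diffusion removes all spatial structure from reaction-diffusion systems with a bounded invariant region on a bounded domain [8]. One might therefore expect the waves to disappear. If they survive, the theory of coupled excitable cells [9] suggests a speed proportional to $\sqrt{\kappa_{\rm v}}$. We show that the waves survive and that their speed is linear in $\kappa_{\rm v}$. More precisely, fix the synaptic coupling and the distribution of excitabilities.

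1. If the gap junction kernel is a Lipschitz mixture of wrapped Gaussians, then for each $m\ge1$ and all large $\kappa_{\rm v}$ there is a wave with exactly $m$ pulses. Its speed and mean firing rate are of order $\kappa_{\rm v}$ (Theorem 1).
2. If the kernel has range $\sigma$ and at least cubic decay, $m\sigma$ is small, and $\kappa_{\rm v}\sigma^{3/2}$ is large, then there is an $m$-pulse wave with speed of order $\kappa_{\rm v}\sigma$. The constants do not depend on $\sigma$ or $m$ (Theorem 2).
3. For any nonnegative Lipschitz kernel, every travelling wave has speed $O(\kappa_{\rm v})$ as $\kappa_{\rm v}\to\infty$ (Theorem 3).

The closest rigorous results concern identical neurons. Osan, Rubin and Ermentrout [10] constructed waves in a line of synaptically coupled theta neurons. Katriel [11] obtained periodic waves of every wave number in such networks, together with bounds on their speed. We follow him in folding the kernel and in pinning the wave at its spike. In his problem the synaptic input is explicit once the speed is known, so existence reduces to a scalar equation. Gap junction input depends instead on the whole voltage profile, which is unbounded. Ermentrout and Rinzel [12] studied rotating waves of a diffusively coupled phase model, where a winding number is conserved. The field considered here takes values in a half-plane and has no such invariant. We know of no earlier existence proof for its travelling waves far from a local bifurcation.

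The paper is organised as follows. Section II introduces the model. In Sec. III we derive a limit problem for $\kappa_{\rm v}\to\infty$, bound its solutions and compute its degree. The main step there is to show that a certain Floquet exponent is positive. Section IV contains the three theorems, and Sec. V discusses them. Two results on complex Riccati equations are proved in the Appendix.

## II. Model and types of kernels

We study the neural field equation of [6],
$$
\frac{\partial u}{\partial t}=\gamma-\kappa_{\rm v}u+i\Big[\eta_0+\kappa_{\rm v}\mathcal K_{\rm v}\operatorname{Im}u+\frac{\kappa_{\rm s}}{\pi}\mathcal K_{\rm s}\operatorname{Re}u-u^2\Big],\qquad x\in\mathbb R/2\pi\mathbb Z. \tag{1}
$$
Here $R=\operatorname{Re}u/\pi$ is the firing rate and $\operatorname{Im}u$ is the mean voltage. The excitabilities have centre $\eta_0\in\mathbb R$ and half-width $\gamma>0$. The coupling strengths are $\kappa_{\rm v}>0$ and $\kappa_{\rm s}\in\mathbb R$. The operators $\mathcal K_{\rm v}$ and $\mathcal K_{\rm s}$ are convolutions over the ring with even periodic kernels $W_{\rm v}$ and $W_{\rm s}$.

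Throughout, $W_{\rm s}$ is continuous, and $W_{\rm v}$ is Lipschitz and nonnegative with integral one. We write $\hat W_{{\rm v},n}$ for the Fourier coefficients of $W_{\rm v}$ and $\langle\cdot\rangle$ for the mean over a period. An *$m$-pulse wave* is a solution with $\operatorname{Re}u>0$ that depends only on $x+st$, where $s>0$, and has least spatial period $2\pi/m$.

We use two types of gap junction kernel.

1. *Gaussian mixtures.* For some probability measure $\varrho$ on $(0,\infty)$,
$$
2\pi\hat W_{{\rm v},n}=\int_0^\infty e^{-rn^2}\,d\varrho(r). \tag{2}
$$
Examples are the wrapped Gaussian, exponential and Cauchy kernels of any width $\sigma$. For these, the left side equals $e^{-\sigma^2n^2/2}$, $(1+\sigma^2n^2)^{-1}$ and $e^{-\sigma|n|}$, respectively.

2. *Kernels of range $\sigma$.* For some constant $A$ and almost all $|x|\le\pi$,
$$
W_{\rm v}(x)+\sigma|W_{\rm v}'(x)|\le\frac A\sigma\Big(1+\frac{|x|}\sigma\Big)^{-3}. \tag{3}
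$$
Gaussian and exponential kernels of width $\sigma\le1$ satisfy this with an absolute constant $A$.

The kernel used in [6] is a Gaussian with $\sigma=0.1$, cut off at $|x|=\pi$. It differs from the wrapped Gaussian by less than $10^{-200}$.

Below, $\|\cdot\|$ is the supremum norm, and $\|\cdot\|_p$ and integrals without limits refer to one period. We write $d=d(\xi)$ for the distance from $\xi$ to $2\pi\mathbb Z$. The constant $C$ may change from line to line.

## III. Analytical methods

### A. Self-consistency equation

Fix $m\ge1$ and put
$$
u=\frac{i\kappa_{\rm v}}2+ms\,U(\xi),\qquad \xi=m(x+st),\qquad \lambda=\frac{\kappa_{\rm v}}{ms},\qquad \epsilon=\frac{\gamma}{\kappa_{\rm v}^2},
$$
where $U$ is $2\pi$-periodic. Then (1) is equivalent to
$$
U'=\epsilon\lambda^2+i(Q-U^2), \tag{4}
$$
$$
Q=\Big(\frac14+\frac{\eta_0}{\kappa_{\rm v}^2}\Big)\lambda^2+\lambda K\operatorname{Im}U+\frac{\kappa_{\rm s}\lambda}{\pi\kappa_{\rm v}}J\operatorname{Re}U. \tag{5}
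$$
The operator $K$ is convolution with the folded kernel
$$
W(\xi)=\frac1m\sum_{j=0}^{m-1}W_{\rm v}\Big(\frac{\xi+2\pi j}m\Big),
$$
and $J$ is obtained from $W_{\rm s}$ in the same way. The kernel $W$ is again even, Lipschitz and nonnegative, with integral one. We have $Ke^{in\xi}=k_ne^{in\xi}$ with $k_n=2\pi\hat W_{{\rm v},nm}$, and we set
$$
S=\sum_{n\in\mathbb Z}|k_n|\in[1,\infty).
$$

As in [6], we regard $Q$ and the speed as the unknowns. The classical substitution $U=-i\psi'/\psi$ turns (4) into the Hill equation $\psi''+(Q-i\epsilon\lambda^2)\psi=0$; see [13] for this point of view. Strong coupling means $\epsilon\to0$. This limit is singular, because $\psi$ acquires zeros and $U$ acquires poles.

### B. Locked inputs

We call a real continuous periodic function $Q$ *locked* if $\psi''+Q\psi=0$ has a solution that is positive on $(0,2\pi)$ and vanishes at both ends. Then $w=-\psi'/\psi$ is periodic and satisfies $w'=w^2+Q$. It is the rescaled voltage of a neuron that fires once per period, at $\xi\in2\pi\mathbb Z$. We write
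$$
w=w_0+g,\qquad w_0=-\tfrac12\cot(\xi/2),\qquad M=\|Q\|^{1/2}.
$$

**Proposition 1.** *If $Q$ is locked, then $\max Q\ge1/4$ and $|g|\le3\min(M,M^2d)$.*

**Proof:** The first claim follows by Sturm comparison with $\sin(\xi/2)$. In particular $M\ge1/2$. Comparison with $w'=w^2\pm M^2$ gives
$$
-M\coth M\xi\le w\le M\coth M(2\pi-\xi)\quad(0<\xi<2\pi),\qquad w\le-M\cot M\xi\quad(0<\xi\le1/M).
$$
For $\xi\le1/M$ it follows that $|w+1/\xi|\le M^2\xi/2$. Also $|w_0+1/\xi|\le\xi/\pi^2\le M^2\xi/2$. For $1/M\le\xi\le\pi$ we get $|w|\le2M$ and $|w_0|\le M$. The interval $[\pi,2\pi)$ is treated by reflection. ∎

Thus $g$ is continuous and vanishes at the spike. Up to a constant factor,
$$
\psi(\xi)=\sin(\xi/2)\,e^{-\int_0^\xi g},\qquad \psi(\xi+2\pi)=-e^{\Lambda}\psi(\xi),\qquad \Lambda=-\int g. \tag{6}
$$
We understand $Kw$ as a principal value, so that
$$
Kw=-\sum_{n\ge1}k_n\sin n\xi+Kg.
$$

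The formal limit of (5) is $Q=\lambda^2/4+\lambda Kw$. We embed it in the family
$$
Q=\frac{\lambda^2}4+\theta\lambda Kw+E,\qquad 0\le\theta\le1,\qquad \|E\|\le E_0:=\frac1{8\pi^2}. \tag{7}
$$
A *solution* of (7) is a locked $Q$ together with a number $\lambda>0$.

The sign of the Floquet exponent $\Lambda$ matters. A perturbation of $w$ is multiplied by $e^{-2\Lambda}$ over each period. Hence $\Lambda>0$ means that the spike train is attracting under the input $Q$. This is the property that will let the solution survive for $\epsilon>0$.

### C. Bounds and degree

**Proposition 2.** *There is an absolute constant $C_0$ such that every solution of (7) satisfies*
$$
\frac1{C_0S}\le\lambda\le C_0S,\qquad M\le C_0S,\qquad \|g+\theta\lambda/2\|_2^2\le C_0S.
$$

**Proof:** Put $\beta=\theta\lambda$, $\nu=(\lambda^2-\beta^2)/4\ge0$ and $h=g+\beta/2$. We have
$$
\|Kw_0\|\le S/2,\qquad \|Kg\|\le3M,\qquad \|Kh\|\le\|W\|_2\|h\|_2\le\sqrt S\,\|h\|_2.
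$$
Since $E_0\le M^2/2$, Eq. (7) gives $M^2/2\le\lambda^2/4+\lambda S/2+3\lambda M$. Therefore
$$
M\le C\big(\lambda+\sqrt{\lambda S}\big). \tag{8}
$$
Together with $M\ge1/2$, this proves the lower bound on $\lambda$.

Next, $g'=Q-\frac14+2w_0g+g^2$. Integrating over a period and using (7), we obtain
$$
\|h\|_2^2+2\pi\nu=\frac\pi2-\int E-2\int w_0g.
$$
On the set $d<1/M$ we have $|w_0g|\le3M^2$. On the set $d\ge1/M$ we may replace $g$ by $h$ in the last integral, because $w_0$ is odd. Hence $|\int w_0g|\le6M+\sqrt{2M}\,\|h\|_2$, and so
$$
\|h\|_2^2+\nu\le CM. \tag{9}
$$

Finally, (7) can be written as $Q=\nu-\beta^2/4+\beta Kw_0+\beta Kh+E$. At a maximum of $Q$ we have $Q\ge1/4>E$. It follows that
$$
\frac{\lambda^2}4=\nu+\frac{\beta^2}4\le C\big(M+\lambda S+\lambda\sqrt{SM}\big).
$$
If $\lambda\ge S$, then (8) gives $M\le C\lambda$, so $\lambda^2\le C\lambda^{3/2}S^{1/2}$. Thus $\lambda\le CS$ in all cases. The remaining bounds follow from (8) and (9). ∎

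To apply degree theory we parametrise the locked inputs. Let $X$ be the space of real continuous periodic functions with zero mean. For $P\in X$, let $\mu(P)$ be the lowest Dirichlet eigenvalue of $-\partial_\xi^2-P$ on $(0,2\pi)$. The locked inputs are exactly the functions $Q=P+\mu(P)$.

The map $\mu$ is continuous and $|\mu(P)-1/4|\le\|P\|$. The function $g$ depends continuously on $P$, uniformly on compact subsets of $(0,2\pi)$. By Proposition 1, the map $P\mapsto g$ is then continuous in the supremum norm and bounded on bounded sets. Hence
$$
\Phi_\theta(P,\lambda)=\lambda^2/4+\theta\lambda Kw
$$
is a compact continuous map into the continuous periodic functions.

For any such map $\Phi$, the equation $Q=\Phi$ is equivalent to the vanishing of
$$
\mathcal F[\Phi](P,\lambda)=\big(P-\Phi+\langle\Phi\rangle,\ \langle\Phi\rangle-\mu(P)\big)\in X\times\mathbb R.
$$
This is a compact perturbation of the identity, so its Leray–Schauder degree is defined [14].

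**Proposition 3.** *Let $\mathcal O$ be a bounded open set, with closure in $X\times(0,\infty)$, that contains all zeros of $\mathcal F[\Phi_1]$. Then $\deg(\mathcal F[\Phi_1],\mathcal O,0)=1$.*

**Proof:** By Proposition 2, for large $n$ the box $\{\|P\|<n,\ 1/n<\lambda<n\}$ contains $\mathcal O$ and the zeros of $\mathcal F[\Phi_\theta]$ for every $\theta\in[0,1]$. By excision and homotopy invariance, it suffices to compute the degree of $\mathcal F[\Phi_0]=(P,\lambda^2/4-\mu(P))$ on this box. Replace $\mu(P)$ by $\mu(\tau P)$, where $0\le\tau\le1$. The only zero remains $(0,1)$. At $\tau=0$ the map is $(P,(\lambda^2-1)/4)$, which has degree one. ∎

### D. Sign of the Floquet exponent

**Proposition 4.** *If $W_{\rm v}$ is a Gaussian mixture, then every solution of (7) with $\theta=1$ and $E=0$ has $\Lambda>0$.*

**Proof:** *Step 1: an inequality for the kernel.* Fix $t\in(0,\pi)$. For an even periodic kernel $V$, define
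$$
H_V(\xi)=\int_0^\xi\big[V(\zeta-t)-V(\zeta+t)\big]\,d\zeta.
$$
This function is even and periodic. Put $H=H_W$ and $H_2=H_{W*W}$. Differentiation shows that $KH=KH(0)+H_2$. We claim that
$$
H\text{ and }H_2\text{ are strictly increasing on }[0,\pi],\qquad H_2\le H\ \text{ on }[t,\pi]. \tag{10}
$$

Let $\Gamma_r=\frac1{2\pi}\sum_ne^{-rn^2}e^{in\xi}$ be the heat kernel of the circle. Folding preserves the form (2), so $W=\int\Gamma_r\,d\tilde\varrho(r)$ for a probability measure $\tilde\varrho$. Then $W*W=\iint\Gamma_{r+r'}\,d\tilde\varrho(r)\,d\tilde\varrho(r')$.

With $q=e^{-r}$, Jacobi's triple product formula reads
$$
2\pi\Gamma_r(\xi)=\prod_{j\ge1}(1-q^{2j})\big(1+2q^{2j-1}\cos\xi+q^{4j-2}\big).
$$
Each factor is a positive increasing affine function of $\cos\xi$. Thus $\Gamma_r=\mathcal P(\cos\xi)$, where $\mathcal P'$ is positive and increasing on $[-1,1]$. Since $\cos(\zeta-t)>\cos(\zeta+t)$ for $0<\zeta<\pi$, the first part of (10) follows.

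For the second part, let $f=-\Gamma_r'=\mathcal P'(\cos\xi)\sin\xi$. The heat equation gives
$$
\partial_rH_{\Gamma_r}(\xi)=f(\xi+t)-f(\xi-t)-2f(t).
$$
Let $t\le\xi\le\pi$. If $\xi+t\le\pi$, the right side is nonpositive because $f(x)/x$ decreases on $(0,\pi]$. If $\xi+t>\pi$, it is nonpositive because $f(\xi+t)\le0$. Hence $H_{\Gamma_{r+r'}}\le H_{\Gamma_r}$ on $[t,\pi]$, and integration proves (10).

*Step 2: reflection about the spike.* Write $w=-a-b$, where $a$ is even and $b$ is odd. Then $a$ is bounded, $b=1/\xi+O(\xi)$ near zero, $b(\pi)=0$ and $\Lambda=2\int_0^\pi a$. The even and odd parts of $w'=w^2+\lambda^2/4+\lambda Kw$ are
$$
-b'=a^2+b^2+\frac{\lambda^2}4-\lambda Ka,\qquad a'=\lambda Kb-2ab. \tag{11}
$$
The function $G(\xi)=\psi(\xi)\psi(2\pi-\xi)$ is positive on $(0,\pi]$, vanishes at zero and satisfies $G'=2bG$. The second equation therefore gives
$$
G(\xi)\,a(\xi)=\lambda\int_0^\xi G\,Kb. \tag{12}
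$$

Suppose that $\Lambda\le0$. Since $b$ is odd, $Kb(t)=\int_0^\pi H'b$. We integrate by parts and use the first equation in (11). The boundary terms vanish, because $H=O(\xi^2)$ and $b(\pi)=0$. Thus
$$
Kb(t)=\int_0^\pi H\Big(a^2+b^2+\frac{\lambda^2}4\Big)-\lambda\int_0^\pi a\,\big(H_2-H_2(t)\big)-\frac{\lambda\Lambda}2\,KH(t).
$$
The last term is nonnegative, since $H\ge0$. We split the two integrals at $t$ and apply (10).

- On $[t,\pi]$ we have $0\le H_2-H_2(t)\le H$ and $a^2+\lambda^2/4\ge\lambda|a|$. This interval contributes at least $H(t)\int_t^\pi b^2$.
- On $[0,t]$ we have $0\le H_2(t)-H_2\le H(t)$, and the first integral is strictly positive. This interval contributes more than $-\lambda H(t)\int_0^ta_-$, where $a_-=\max(-a,0)$.

Consequently, for every $t\in(0,\pi)$,
$$
Kb(t)>H(t)\Big(\int_t^\pi b^2-\lambda\int_0^ta_-\Big),\qquad H(t)>0. \tag{13}
$$
The bracket tends to $+\infty$ as $t\to0$, so $Kb>0$ for small $t>0$. Suppose that $Kb$ has a first zero $t_0\in(0,\pi)$. By (12), $a>0$ on $(0,t_0]$. Then (13) gives $Kb(t_0)>0$, which is impossible.

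Hence $Kb>0$ on $(0,\pi)$, and (12) gives $a>0$ there. This contradicts $\Lambda\le0$. ∎

### E. Narrow kernels

Suppose that (3) holds and that $\rho=m\sigma\le1$. In this subsection, constants depend only on $A$.

Summing over the folds shows that $W$ satisfies (3) with $\sigma$ replaced by $\rho$ and with a larger constant. In particular $\|W'\|_2\le C\rho^{-3/2}$. Applying the Cauchy–Schwarz inequality to the terms of $S$ with $|n|>1/\rho$, we obtain $S\le C/\rho$. Proposition 2 then gives $\lambda\le C/\rho$. We now prove the matching lower bound.

**Proposition 5.** *Every solution of (7) with $\theta=1$ satisfies $\lambda\ge1/(C\rho)$.*

**Proof:** Let $v=w+\lambda/2=w_0+h$. Propositions 1 and 2 give $\|h\|\le C/\rho$. Equation (7) becomes
$$
v'=v^2+\Pi,\qquad \Pi=\lambda(Kv-v)+E.
$$
The numbers $p=\sup d^2|\Pi|$ and $L=\sup d^2|v'|$ are finite.

The function $\phi=e^{-\lambda\xi/2}\psi$ solves $\phi''+\Pi\phi=0$ and vanishes at $0$ and $2\pi$. Hardy's inequality gives
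$$
\frac14\int\frac{\phi^2}{d^2}\le\int\phi'^2=\int\Pi\phi^2\le p\int\frac{\phi^2}{d^2},
$$
so $p\ge1/4$.

Within distance $d/2$ of a given point $\xi$, the function $v$ is finite and $v'\ge v^2-4p/d^2$. Comparison with the hyperbolic cotangent, forwards and backwards, gives $|v(\xi)|\le(2+2\sqrt p)/d$. Hence $1+L\le Cp$.

We claim that
$$
|Kv-v|\le C\rho\,(1+L)/d^2. \tag{14}
$$
For $d\le\rho$ this follows from $\|Kv\|\le C/\rho$ and $|v|\le1/d+C/\rho$.

For $d>\rho$, use a piecewise linear cutoff to write $W=W_1+W_2$. Here $W_1$ is supported in $|\zeta|\le d/2$, and $W_2$ vanishes for $|\zeta|\le d/4$. The contribution of $W_1$ to $Kv-v$ is at most
$$
4Ld^{-2}\int_{-\pi}^{\pi}|\zeta|\,W(\zeta)\,d\zeta\le CL\rho/d^2.
$$
For the other part, (3) gives $\|W_2\|_1\le C\rho^2/d^2$ and $\|W_2'\|\le C\rho/d^3$. The principal value of $w_0$ over the $\rho$-neighbourhood of its pole contributes at most $C\rho\|W_2'\|$. All remaining terms contribute at most $C\|W_2\|_1/\rho$. Both quantities are $O(\rho/d^2)$, which proves (14).

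It follows that $p\le\pi^2E_0+C\lambda\rho\,p$. Since $\pi^2E_0=1/8\le p/2$, we conclude that $C\lambda\rho\ge1/2$. ∎

## IV. Results

We now return to $\epsilon>0$. The link with the limit problem is Proposition 6 of the Appendix. For a locked $Q$ satisfying the conditions (19) stated there, and for small $\epsilon$, it provides a periodic solution $U$ of (4) with $\operatorname{Re}U>0$. With this $U$, Eq. (5) takes the form $Q=\Phi_1+E$, where
$$
E(P,\lambda)=\frac{\eta_0\lambda^2}{\kappa_{\rm v}^2}+\lambda\big(K\operatorname{Im}U-Kw\big)+\frac{\kappa_{\rm s}\lambda}{\pi\kappa_{\rm v}}J\operatorname{Re}U.
$$

On a bounded set where (19) holds with a fixed constant $B$, the map $E$ is continuous. It is also compact, since $U$ is bounded there for fixed $\epsilon$. If $\lambda\epsilon\le1$, then (20) gives
$$
\|E\|\le C\Big(\frac{\lambda^2|\eta_0|}{\kappa_{\rm v}^2}+\lambda^2\epsilon^{2/3}+\frac{\lambda|\kappa_{\rm s}|\,\|W_{\rm s}\|}{\kappa_{\rm v}}\Big). \tag{15}
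$$

Every zero of $\mathcal F[\Phi_1+E]$ gives a travelling wave of (1). Its mean firing rate is $\langle R\rangle=\frac{ms}{2\pi^2}\int\operatorname{Re}U$, so (20) implies
$$
\Big|\langle R\rangle-\frac{ms}{2\pi}\Big|\le\frac{C\gamma}{\kappa_{\rm v}}. \tag{16}
$$
If $\lambda\epsilon$ is small, (20) also shows that the arc $d<1$ carries more than half of $\int\operatorname{Re}U$. This excludes any period $2\pi/j$ with $j\ge2$, because some shift by a multiple of $2\pi/j$ moves the arc off itself. The wave is then an $m$-pulse wave. In (15) and (16), $C$ depends only on $B$.

### A. Waves of every wave number

**Theorem 1.** *Let $W_{\rm v}$ be a Lipschitz Gaussian mixture and let $m\ge1$. There are $\delta,C>0$, depending only on $W_{\rm v}$ and $m$, with the following property. If*
$$
|\eta_0|+\gamma\le\delta\kappa_{\rm v}^2\qquad\text{and}\qquad|\kappa_{\rm s}|\,\|W_{\rm s}\|\le\delta\kappa_{\rm v},
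$$
*then Eq. (1) has an $m$-pulse wave that satisfies (16) and*
$$
\frac{\kappa_{\rm v}}{C_0S}\le ms\le C_0S\,\kappa_{\rm v}. \tag{17}
$$
*Here $C_0$ is an absolute constant and $S=2\pi\sum_n\hat W_{{\rm v},nm}$.*

**Proof:** By Proposition 2, the zero set of $\mathcal F[\Phi_1]$ is compact. By Proposition 4, there is $\Lambda_0>0$ such that $\Lambda\ge2\Lambda_0$ on this set. For large $n$, the zero set is therefore contained in
$$
\mathcal O=\{\|P\|<n,\ 1/n<\lambda<n,\ \Lambda>\Lambda_0\}.
$$
Proposition 3 shows that the degree on $\mathcal O$ is one. Moreover, $\mathcal F[\Phi_1]$ is a compact perturbation of the identity with no zeros on $\partial\mathcal O$, so it is bounded away from zero there.

On $\overline{\mathcal O}$ the function $g$ is uniformly bounded, and its integral over each period is at most $-\Lambda_0$. Hence (19) holds on $\overline{\mathcal O}$ with a fixed $B$. By (15), $\|E\|\le C\delta^{2/3}$.

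For small $\delta$, the maps $\mathcal F[\Phi_1+\tau E]$ with $0\le\tau\le1$ thus have no zeros on $\partial\mathcal O$. It follows that $\mathcal F[\Phi_1+E]$ has a zero in $\mathcal O$. Decreasing $\delta$, we may assume that $\lambda\epsilon$ is small and that $\|E\|\le E_0$. The zero gives an $m$-pulse wave, and Proposition 2 gives (17). ∎

**Remark 1.** For fixed $\eta_0$, $\gamma$ and $\kappa_{\rm s}$, the hypotheses hold for all large $\kappa_{\rm v}$. The number of coexisting waves with different spatial periods therefore tends to infinity with $\kappa_{\rm v}$. By (20), $\operatorname{Re}U$ concentrates at the spike as $\kappa_{\rm v}\to\infty$. By (16), the neurons fire on average once per passing pulse, up to a vanishing error. This includes the case $\kappa_{\rm s}=0$ and $\eta_0<0$, in which most neurons would be silent without the gap junctions.

### B. Dependence on the range of the coupling

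The next result needs no assumption on the shape of the kernel beyond (3).

**Theorem 2.** *For every $A$ there are $\rho_0,\delta,C>0$ with the following property. Let $W_{\rm v}$ satisfy (3), and suppose that*
$$
|\eta_0|\le\delta\kappa_{\rm v}^2\sigma^2,\qquad \gamma\le\delta\kappa_{\rm v}^2\sigma^3,\qquad |\kappa_{\rm s}|\,\|W_{\rm s}\|\le\delta\kappa_{\rm v}\sigma.
$$
*Then for every integer $m$ with $1\le m\le\rho_0/\sigma$, Eq. (1) has an $m$-pulse wave that satisfies (16) and*
$$
C^{-1}\kappa_{\rm v}\sigma\le s\le C\kappa_{\rm v}\sigma. \tag{18}
$$

**Proof:** Put $\rho=m\sigma$ and $h=g+\lambda/2$. By Propositions 2 and 5, there is $D=D(A)$ such that all solutions of (7) with $\theta=1$ lie in the bounded open set
$$
\mathcal O=\{D^{-1}<\lambda\rho<D,\quad M\rho<D,\quad \rho\|h\|_2^2<D\}.
$$
By Proposition 3, the degree of $\mathcal F[\Phi_1]$ on $\mathcal O$ is one.

On $\overline{\mathcal O}$, every interval $I$ of length at most $2\pi$ satisfies
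$$
\int_Ig\le-\frac{\lambda|I|}2+\sqrt{|I|}\,\|h\|_2\le-\frac{\lambda|I|}4+D^2.
$$
If $\rho_0$ is small, then $\lambda$ is large, and a full period contributes at most $-\pi\lambda/4$. Hence $\int_Ig\le D^2-\lambda|I|/8$ for all intervals $I$. Also $\|W'\|_1\le C/\rho$ and $\|W'\|\le C/\rho^2$. Thus (19) holds on $\overline{\mathcal O}$ with a constant $B$ depending only on $A$.

Since $\lambda\le D/\sigma$, the hypotheses make $\epsilon$ and $\lambda\epsilon$ small. By (15), $\|E\|\le C\delta^{2/3}\le E_0$ for small $\delta$. Any zero of $\mathcal F[\Phi_1+\tau E]$ in $\overline{\mathcal O}$, with $0\le\tau\le1$, is then a solution of (7) and lies in $\mathcal O$. The degree is therefore preserved up to $\tau=1$. This gives an $m$-pulse wave, and $s=\kappa_{\rm v}\sigma/(\lambda\rho)$ gives (18). ∎

**Remark 2.** In the diffusion limit one takes a kernel of fixed shape and lets $\sigma\to0$ with $\kappa_{\rm v}\sigma^2$ fixed. The operator $\kappa_{\rm v}(\mathcal K_{\rm v}-1)$ then formally tends to a multiple of $\partial_x^2$, provided the shape has finite variance. For fixed $\eta_0$, $\gamma$, $\kappa_{\rm s}$ and $W_{\rm s}$, the hypotheses of Theorem 2 hold once $\sigma$ is small. The speed of the resulting waves diverges like $1/\sigma$.

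### C. An upper bound for all waves

The linear growth in (17) is the fastest possible.

**Theorem 3.** *There is a constant $C$, depending only on $\|W_{\rm v}'\|$ and $\|W_{\rm s}\|$, such that every nonconstant travelling wave of Eq. (1) with $\operatorname{Re}u>0$ satisfies*
$$
|s|\le C\Big(\kappa_{\rm v}+|\kappa_{\rm s}|+\sqrt{|\eta_0|+\gamma}\Big).
$$

**Proof:** By reflection we may assume that $s>0$. Use (4) and (5) with $m=1$, and put
$$
\alpha=\Big(\kappa_{\rm v}+|\kappa_{\rm s}|+\sqrt{|\eta_0|+\gamma}\Big)\big/s,\qquad M_*=\|Q-i\epsilon\lambda^2\|^{1/2}.
$$
Equation (5) and Proposition 7 of the Appendix give $M_*^2\le\alpha^2+C\alpha(1+M_*)$.

Suppose that $\alpha$ is small. Then $M_*\le C\sqrt\alpha$, and Proposition 7 gives $\|U\|\le C\sqrt\alpha$. Differentiating (4) and (5), we find $U''=iQ'-2iUU'$ and $\|Q'\|_2\le C\alpha\|U'\|_2$. Wirtinger's inequality then yields
$$
\|U'\|_2\le\|U''\|_2\le C\sqrt\alpha\,\|U'\|_2.
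$$
For sufficiently small $\alpha$ this forces $U$ to be constant. ∎

## V. Discussion

We have shown that strong gap junctions do not remove the travelling waves of Eq. (1). For Lipschitz Gaussian mixtures, each wave number is present once the coupling is strong enough. For narrow kernels and sufficiently strong coupling, there are waves whose speed is comparable to the product of the strength and the range.

The scaling has a simple interpretation. The QIF nonlinearity has no intrinsic voltage scale, so the relevant voltages grow like $\kappa_{\rm v}$, and the duration of a spike shrinks like $1/\kappa_{\rm v}$. In that time the wave advances by about one kernel width. The kernel therefore never becomes narrow relative to the front. This suggests caution when a diffusion term replaces nonlocal gap junctions in models with infinite threshold and reset.

Our results concern existence only. Positivity of $\Lambda$ means that single neurons lock to the input generated by the wave. It does not imply that the wave is a stable solution of (1). We have not proved uniqueness, and the constants $\delta$ are not explicit. In particular, we do not identify our waves with the branch computed in [6] near $\kappa_{\rm v}=1$.

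A numerical study of (7) with $\theta=1$ and $E=0$ would be a natural next step, since this problem depends only on the folded gap junction kernel. It could indicate which fast waves are stable and whether they give rise to lurching waves. It would also be interesting to know whether Proposition 4 holds for every kernel that decreases strictly with distance.

## Appendix

We collect two results on the complex Riccati equation. The first describes the periodic solution of (4) for a locked input and small $\epsilon$.

**Proposition 6.** *Let $B\ge1$ and let $Q$ be locked. Suppose that*
$$
\begin{gathered}
\lambda\ge1/B,\qquad M\le B\lambda,\qquad \|W'\|_1\le B\lambda,\qquad \|W'\|\le B\lambda^2,\\
\int_\zeta^\xi g\le B-\frac{\lambda(\xi-\zeta)}B\quad\text{for all }\zeta\le\xi.
\end{gathered}\tag{19}
$$
*There are $\epsilon_0,C>0$, depending only on $B$, such that for $0<\epsilon\le\epsilon_0$ Eq. (4) has a $2\pi$-periodic solution with $\operatorname{Re}U>0$. This solution depends continuously on $(Q,\lambda)$ and satisfies*
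$$
\begin{gathered}
\|K\operatorname{Im}U-Kw\|\le C\lambda\epsilon^{2/3},\qquad \|U\|\le C\lambda/\epsilon,\\
\Big|\int\operatorname{Re}U-\pi\Big|\le C\lambda\epsilon,\qquad \operatorname{Re}U\le\frac{C\lambda\epsilon}{\min(1,\lambda d)^2}.
\end{gathered}\tag{20}
$$

**Proof:** Put $F=Q/\lambda^2$, and introduce Prüfer variables by $(\psi,-\psi'/\lambda)=Y(\cos\vartheta,\sin\vartheta)$ with $Y>0$. Then $\vartheta(\xi+2\pi)=\vartheta(\xi)+\pi$ and
$$
\vartheta'=\lambda\big[1-(1-F)\cos^2\vartheta\big],\qquad \frac{Y'}Y=-\frac\lambda2(1-F)\sin2\vartheta. \tag{21}
$$
By (6) and $|g|\le3B\lambda$, the amplitude $Y$ is comparable to $(d+1/\lambda)\,e^{-\int_0^\xi g}$. Together with (19), this gives
$$
|\cos\vartheta|\ge\frac{\min(1,\lambda d)}C,\qquad \frac{Y(\zeta)}{Y(\xi)}\le Ce^{-\lambda(\xi-\zeta)/C}\quad(\zeta\le\xi). \tag{22}
$$

We seek a solution $\vartheta_\epsilon=\vartheta+z$ of the first equation in (21) with $F$ replaced by $F-i\epsilon$. This amounts to $(Y^2z)'=\lambda Y^2\mathcal N(\xi,z)$, where $\mathcal N$ is periodic in $\xi$. For $|z|\le1$ we have $|\mathcal N|\le C(|z|^2+\epsilon)$ and $|\partial_z\mathcal N|\le C(|z|+\epsilon)$. By (22), the map
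$$
z\mapsto\lambda\int_{-\infty}^\xi\frac{Y(\zeta)^2}{Y(\xi)^2}\,\mathcal N(\zeta,z(\zeta))\,d\zeta
$$
is a contraction on a ball $\|z\|\le C\epsilon$ of periodic functions. Its fixed point depends continuously on $(Q,\lambda)$.

Define $Y_\epsilon$ by the second equation in (21), with $F-i\epsilon$ and $\vartheta_\epsilon$ in place of $F$ and $\vartheta$. Then
$$
|Y_\epsilon'/Y_\epsilon-Y'/Y|\le C\lambda\epsilon. \tag{23}
$$
The function $\psi_\epsilon=Y_\epsilon\cos\vartheta_\epsilon$ has derivative $-\lambda Y_\epsilon\sin\vartheta_\epsilon$ and solves $\psi_\epsilon''+(Q-i\epsilon\lambda^2)\psi_\epsilon=0$. By (22) and (23), it decays at $-\infty$ together with its derivative. Therefore
$$
\operatorname{Im}\big(\overline{\psi_\epsilon}\,\psi_\epsilon'\big)(\xi)=\epsilon\lambda^2\int_{-\infty}^\xi|\psi_\epsilon|^2\ge\frac{\epsilon\lambda}C\,|Y_\epsilon(\xi)|^2.
$$
For the inequality we restricted the integral to $[\xi-1/(B\lambda),\xi]$. On this interval $|Y_\epsilon|$ varies by a bounded factor, and $|\cos\vartheta_\epsilon|\ge1/C$ on at least half of it.

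It follows that $|\cos\vartheta_\epsilon|\ge\epsilon/C$, and that
$$
U=-i\psi_\epsilon'/\psi_\epsilon=i\lambda\tan\vartheta_\epsilon
$$
is a periodic solution of (4) with $\operatorname{Re}U>0$ and $\|U\|\le C\lambda/\epsilon$. Since $|\cos\vartheta_\epsilon-\cos\vartheta|\le C\epsilon$, we also have $|\cos\vartheta|\le C|\cos\vartheta_\epsilon|$. The identity
$$
\operatorname{Re}U=-\frac{\lambda\sinh(2\operatorname{Im}z)}{2|\cos\vartheta_\epsilon|^2}
$$
now proves the pointwise bound in (20). It also shows that $\operatorname{Im}\vartheta_\epsilon<0$.

Consequently, in $2\cos\vartheta_\epsilon=e^{i\vartheta_\epsilon}(1+e^{-2i\vartheta_\epsilon})$ the second factor is periodic with positive real part. Hence $\arg\cos\vartheta_\epsilon$ increases by exactly $\pi$ over a period. Since $\operatorname{Re}U=(\arg\psi_\epsilon)'$, the bound on $\int\operatorname{Re}U$ follows from (23).

Finally, put $\ell=\log|\cos\vartheta_\epsilon/\cos\vartheta|$. The estimates above give
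$$
|\ell|\le\log\Big(1+\frac{C\epsilon}{|\cos\vartheta|}\Big)\le\frac{C\epsilon^{2/3}}{\min(1,\lambda d)^{2/3}}.
$$
In the sense of distributions, $\operatorname{Im}U-w=-\ell'-\operatorname{Re}(Y_\epsilon'/Y_\epsilon-Y'/Y)$. Therefore
$$
\|K\operatorname{Im}U-Kw\|\le\|W'*\ell\|+C\lambda\epsilon\le C\epsilon^{2/3}\big(\|W'\|_1+\|W'\|/\lambda\big)+C\lambda\epsilon.
$$
By (19), this proves the first bound in (20). ∎

The second result applies to arbitrary inputs.

**Proposition 7.** *Let $q$ be a complex continuous $2\pi$-periodic function, and put $M_*=\|q\|^{1/2}$. Let $U$ be a $2\pi$-periodic solution of $U'=i(q-U^2)$ with $\operatorname{Re}U>0$. Then, with an absolute constant $C$,*
$$
\int\operatorname{Re}U\le C(1+M_*),\qquad \|K\operatorname{Im}U\|\le C\big(1+M_*+\|W'\|\big).
$$
*If $M_*$ is smaller than a suitable absolute constant, then also $\|U\|\le CM_*$.*

**Proof:** The function $\psi=\exp(i\int_0^\xi U)$ solves $\psi''+q\psi=0$, and its argument is increasing. Put $M_1=1+M_*$, and let $Y$ be the norm of the vector $(\psi,\psi'/M_1)$. The derivative of this vector has norm at most $M_1Y$.

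Divide a period into $O(M_1)$ equal intervals, of length comparable to $1/M_1$, on each of which the vector changes by at most a tenth of its initial norm. On each interval one of two cases occurs.

1. We have $|\psi|\ge Y/4$ throughout. Then $|U|\le4M_1$.
2. After multiplying $\psi$ by a constant of modulus one, we have $\operatorname{Re}\psi'\ge M_1Y/4$ throughout. Then $|\psi|\ge M_1Y|\xi-\xi_*|/C$ for some $\xi_*$ in the interval. Also $\operatorname{Re}\psi$ vanishes at most once, so $\arg\psi$ grows by at most $2\pi$.

Summing over the intervals gives $\int\operatorname{Re}U\le CM_1$ and $\|\log(|\psi|/Y)\|_1\le C$. The function $|\psi|/Y$ is periodic, and
$$
\operatorname{Im}U=-Y'/Y-\big(\log(|\psi|/Y)\big)'.
$$
This proves the bound on $K\operatorname{Im}U$.

Now let $M_*$ be small. Fix $\xi_0$, put $U_0=U(\xi_0)$, and normalise $\psi$ so that $\psi(\xi_0)=1$. At $\xi_0+2\pi$ we have $\psi=1+2\pi iU_0$ and $\psi'=iU_0$, up to errors of size $O(M_*^2(1+|U_0|))$. Periodicity of $U$ requires $\psi'=iU_0\psi$ at this point. Thus $|U_0|^2\le CM_*^2(1+|U_0|)^2$, which gives $|U_0|\le CM_*$. ∎
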